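# Differentially Private Distributed Matrix Multiplication: The Trade-off in Every Dimension, and Exact Products from $t+2$ Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devulapalli, Cadambe, Calmon and Jeong asked how accurately $N\le 2t$ nodes can multiply two real $L\times L$ matrices that must remain $\epsilon$-differentially private against any $t$ nodes. Their bounds cover $t=1$ and leave a gap that is polynomial in $L$. They also assume, as does later work, that the noises masking the two matrices are independent. Under this assumption we determine the optimal signal-to-noise ratio up to absolute constants, for all $L$, $\epsilon$, input energies $\eta$ and $t<N\le 2t$. For fixed $\epsilon$ and $\eta$ it equals $(3+o(1))\eta\epsilon^2/L^5$. We then answer their question of whether shared randomness helps. With dependent noises, $t+2$ nodes compute the product exactly for every $\epsilon>0$, using the same additive encoding and linear decoding. We prove that $t+1$ nodes cannot.**

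***Index Terms*—Differential privacy, secure multiparty computation, distributed matrix multiplication, shared randomness, mean square error.**

## I. Introduction

Outsourcing a computation exposes its inputs to the machines that run it. The BGW protocol [1] prevents this by means of Shamir's secret sharing [2]. Each input is the constant term of a random polynomial of degree $t$, and each node holds one evaluation. The product of two such polynomials has degree $2t$, so multiplication takes $2t+1$ nodes, whereas addition takes only $t+1$.

Devulapalli et al. [3] proposed to work below this threshold, over the reals, by accepting an approximate product and measuring leakage with differential privacy (DP) [4]. Node $i$ multiplies $A+R_i$ by $B+S_i$, and a decoder combines $N$ of the results linearly. Write the least mean square error for inputs of unit energy as $1/(1+\mathsf{SNR})$. For $t=1$ and $N=2$, Theorems 4.2 and 4.4 of [3] state that

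$$\Big(1+\frac{\epsilon^2}{8L^6}\Big)^2-1\;\le\;\mathsf{SNR}\;\le\;\Big(1+\frac{e^\epsilon-1}{L^2}\Big)^2-1. \tag{1.1}$$

For fixed $\epsilon$ the two sides have orders $L^{-6}$ and $L^{-2}$.

Cadambe et al. [5] later solved the scalar problem, with a separate privacy constraint on each input. They found the same positive error for every $t<N\le2t$. Both papers take the noises $(R_i)$ to be independent of the noises $(S_i)$, and [3] asks whether dropping this restriction can help.

### Summary of Contributions

1. **Independent noise.** We replace (1.1) by bounds that match up to absolute constants for all $L$, $\epsilon$, input energies and $t<N\le 2t$, with any number of stragglers. For large $L$ and $\epsilon=o(L^2)$ we also find the leading constant, apart from a 2% gap in one narrow window. In the setting of (1.1), the answer is $(3+o(1))\epsilon^2/L^5$.
2. **Shared randomness.** If the two noises may be dependent, $t+2$ nodes achieve zero error at every $\epsilon>0$. Thus, for $t\ge2$, the error floor of [5] and the threshold $2t+1$ both rest on the independence assumption.
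3. **Optimality of $t+2$.** With $t+1$ nodes the error is positive for every joint noise distribution. For $\epsilon\le L^2$, shared randomness then improves the SNR by at most an absolute factor.

### A. Related Work

**Differential privacy and secure MPC.** The closest works are [3], [5] and those of Hu and Cadambe, who treat erasures [6] and products of more than two scalars [7]. All four mask different inputs independently. Reference [5] also extends its scalar theory to matrices. Running a scalar code on each entry, however, is not optimal under the joint privacy constraint of [3] (see Remark 1). Our scheme for independent noise is the layered scheme of [5], in the polynomial form of [6]. We change its noise distribution, its gains and its division of the privacy budget. Covering the nodes by two coalitions, as our first converse does, is a classical step in impossibility proofs [1].

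**Coded computing with preprocessing.** Beaver triples [8], used over the reals in [9], remove the need for an honest majority but require the nodes to communicate. Cartor et al. [10] tolerate a colluding majority by giving the decoder precomputed products of the masks. Kamal and Iwamura [11] reduce the number of servers by giving each server additional shares. In our scheme each node receives one masked copy of each input, the nodes do not communicate, and the decoder never sees the noise.

**Privacy-utility trade-offs.** We use the $\ell_\infty$ case of the $K$-norm mechanism [12], [13] and a vector staircase mechanism [14], [15]. Our lower bounds build on the volume method of Hardt and Talwar [12]. The use of coordinatewise monotone maps in Lemma B.1 is borrowed from transport proofs in convex geometry, such as [16].

## II. Background on Differential Privacy

Call a random vector $X\in\mathbb R^d$ an *$\epsilon$-noise* if

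$$\mathbb P(X+u\in\mathcal A)\le e^\epsilon\,\mathbb P(X\in\mathcal A)$$

for all Borel sets $\mathcal A$ and all $u$ with $\|u\|_{\max}\le1$. Iterating shows that a shift of size at most an integer $k$ costs at most $e^{k\epsilon}$. We also use the fact that post-processing preserves DP [4].

The next lemma records variance bounds for two known mechanisms. Put

$$\beta=\frac{\epsilon}{d+2},\qquad \kappa_d(\epsilon)=\max\Big\{\sqrt3\,\beta,\ \frac{e^\beta-1}{\sqrt2}\Big\}.$$

**Lemma 2.1.** *For every $\epsilon>0$ there is a zero-mean $\epsilon$-noise in $\mathbb R^d$ with covariance $\sigma^2I$, where $\sigma\le1/\kappa_d(\epsilon)$.*

*Proof.* The density proportional to $e^{-\epsilon\|x\|_{\max}}$ defines an $\epsilon$-noise. It is the law of a uniform point of $[-1,1]^d$ multiplied by an independent Gamma variable of shape $d+1$ and rate $\epsilon$. Hence $\sigma^2=(d+1)(d+2)/(3\epsilon^2)\le1/(3\beta^2)$. This suffices whenever the first term of $\kappa_d$ is the larger one, which includes all $\beta\le1$.

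For $\beta>1$ let $\gamma=2/(e^\beta-1)$, and take the density proportional to $\sum_{k\ge0}e^{-k\epsilon}\mathbf 1\{\|x\|_{\max}\le\gamma+k\}$. A unit shift carries each cube into the next, so this is an $\epsilon$-noise. Keeping only $k=0$ in the denominator below and using $1+k/\gamma\le(1+1/\gamma)^k$, we get

$$\sigma^2=\frac{\sum_k e^{-k\epsilon}(\gamma+k)^{d+2}}{3\sum_k e^{-k\epsilon}(\gamma+k)^{d}}\le\frac{\gamma^2}3\sum_{k\ge0}\Big(\frac{1+e^{-\beta}}2\Big)^{k(d+2)}\le\frac{\gamma^2}{3}\sum_{k\ge0}3^{-k}=\frac{\gamma^2}2.\qquad\square$$

## III. System Model and Problem Statement

### A. Notations

We write $[n]=\{1,\dots,n\}$ and set $d=L^2$ from now on. The Frobenius, operator, nuclear and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. For a set $\mathcal T$ of nodes, $R_{\mathcal T}=(R_i)_{i\in\mathcal T}$. Logarithms are natural.

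### B. System Model

We use the model of [3], with $P\ge N\ge t+1\ge2$ and $\epsilon,\eta>0$. The inputs are $A,B\in\mathbb R^{L\times L}$. The noise matrices $R=(R_i)_{i\in[P]}$ and $S=(S_i)_{i\in[P]}$ have finite second moments and are jointly independent of the inputs. Node $i$ receives $A+R_i$ and $B+S_i$ and returns their product. From any set $\mathcal S$ of $N$ nodes, the decoder forms

$$\widehat C_{\mathcal S}=\sum_{i\in\mathcal S}w_{i,\mathcal S}(A+R_i)(B+S_i).$$

A $(P,N)$ *coding scheme* $\Gamma$ specifies the law of $(R,S)$ and the deterministic real weights $w_{i,\mathcal S}$.

**Definition 3.1 ($t$-node $\epsilon$-DP).** For every set $\mathcal T$ of $t$ nodes, all $U,V$ with $\|U\|_{\max},\|V\|_{\max}\le1$, and all Borel sets $\mathcal A$,

$$\mathbb P\big((U+R_i,V+S_i)_{i\in\mathcal T}\in\mathcal A\big)\le e^\epsilon\,\mathbb P\big((R_i,S_i)_{i\in\mathcal T}\in\mathcal A\big).$$

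This constrains the coalition's joint view of both matrices, so it accounts for any dependence between $R$ and $S$.

**Definition 3.2 (Linear mean square error).**

$$\mathsf{LMSE}(\Gamma)=\max_{\mathcal S}\ \sup\ \mathbb E\|AB-\widehat C_{\mathcal S}\|_F^2,$$

where the supremum is over independent $A,B$ with $\mathbb E\|A\|_F^2=\mathbb E\|B\|_F^2\le\eta$. The worst case over input laws is implicit in the converse of [3] and explicit in [5].

**Definition 3.3 (Optimal SNR).** Define $\mathsf{SNR}_{\rm sh}\in[0,\infty]$ by

$$\inf_\Gamma\mathsf{LMSE}(\Gamma)=\frac{\eta^2}{1+\mathsf{SNR}_{\rm sh}},$$

where $\Gamma$ ranges over all $(P,N)$ schemes with $t$-node $\epsilon$-DP. Define $\mathsf{SNR}_{\rm ind}\le\mathsf{SNR}_{\rm sh}$ in the same way, allowing only schemes in which $R$ and $S$ are independent. The quantity in (1.1) is $\mathsf{SNR}_{\rm ind}$.

## IV. Summary of Results

Recall that $\beta=\epsilon/(L^2+2)$. The results are expressed through

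$$\Psi(\kappa,\kappa')=\frac\eta L(\kappa^2+\kappa'^2)+\frac{\eta^2}{L^3}\kappa^2\kappa'^2,\qquad \Lambda(y)=\sqrt{\frac\eta L}\,(e^y-1)+\frac{\eta}{L^{3/2}}(e^{y/2}-1)^2,$$

$$G(y)=\max\Big\{y^2,\ \frac{y^2}2+\frac{y^4}{16}\Big\},\qquad x=\frac{\sqrt{3\eta}\,\epsilon}{L^3}.$$

Let $\vartheta(x)=1.02$ for $5/2<x<3$, and $\vartheta(x)=1$ otherwise. This section outlines the arguments, and the appendices contain the complete proofs.

### A. Achievability

**Theorem 4.1.** *For all $P\ge N\ge t+1$,*

$$\mathsf{SNR}_{\rm ind}\ge\max\big\{\Psi(\kappa_d(\epsilon),0),\ \Psi(\kappa_d(\epsilon/2),\kappa_d(\epsilon/2))\big\}.$$

The first term comes from spending the whole privacy budget on $A$ and hiding $B$ almost perfectly. The second comes from dividing the budget evenly.

**Theorem 4.2.** *Suppose $N\ge t+2+(P-N)$. For every $L$ and every $\epsilon>0$ there is a $(P,N)$ scheme with $t$-node $\epsilon$-DP such that $\widehat C_{\mathcal S}=AB$ for all inputs and all $\mathcal S$. In particular, this holds for $P=N=t+2$.*

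*Proof Sketch.* For $P=N=t+2$, draw the noise from the cone

$$\sum_iR_i=\sum_iS_i=\sum_iR_iS_i=0.$$

The average of the node outputs is then $AB$. If a coalition misses nodes $j$ and $k$, its noise can be completed to a point of the cone for every invertible value of $R_j-R_k$. The equations therefore place no constraint on its view.

Pure DP needs more, namely a uniform bound on likelihood ratios. We weight the natural measure on the cone by a power of $\prod_{j<k}\det(R_j-R_k)$, which removes its singularities. We then multiply the noise by a heavy-tailed random scale. $\square$

### B. Converse

**Theorem 4.3.** *If $N\le2t$, then $\mathsf{SNR}_{\rm ind}\le81^2\Lambda(\beta)^2$. If moreover $12(\epsilon/L^2)^{2/3}<1$, then*

$$\mathsf{SNR}_{\rm ind}\le\frac{\vartheta(x)\,L\,G(x)}{1-12(\epsilon/L^2)^{2/3}}.$$

*Proof Sketch.* Cover $\mathcal S$ by two coalitions, one estimating $A$ linearly and the other $B$. A matrix identity bounds the decoder's error in terms of the spectra of the two estimation errors. A determinant inequality, valid for every $\epsilon$-noise, then controls these spectra. The noise need not be centered, isotropic or independent across entries. $\square$

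**Theorem 4.4.** *There is an absolute constant $C$ such that, for $N=t+1$,*

$$\mathsf{SNR}_{\rm sh}\le Ce^{64\epsilon/L^2}\max\Big\{\frac{\eta\epsilon^2}{L^5},\ \frac{\eta^2\epsilon^4}{L^{11}}\Big\}.$$

*Proof Sketch.* If the decoder is accurate, some $t$ nodes can write down a quadratic matrix equation that $(A,B)$ nearly satisfies. Its approximate solutions occupy too little volume for this to be compatible with DP. $\square$

### C. Tight Characterization

**Theorem 4.5.**

*(a) For $t<N\le2t$ and all $P\ge N$, $L$, $\epsilon$, $\eta$,*

$$\tfrac1{12}\Lambda(\beta)^2\le\mathsf{SNR}_{\rm ind}\le81^2\Lambda(\beta)^2.$$

*(b) For $t<N\le 2t$, as $L\to\infty$ with $\epsilon/L^2\to0$, uniformly in the other parameters,*

$$1-o(1)\le\frac{\mathsf{SNR}_{\rm ind}}{L\,G(x)}\le\vartheta(x)+o(1).$$

*In particular, if $\eta$ is fixed, then $\mathsf{SNR}_{\rm ind}=(3+o(1))\eta\epsilon^2/L^5$.*

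*(c) For $P=N$, we have $\mathsf{SNR}_{\rm sh}=\infty$ if and only if $N\ge t+2$. For $N=t+1$ and $\epsilon\le L^2$, the ratio $\mathsf{SNR}_{\rm sh}/\mathsf{SNR}_{\rm ind}$ is at most an absolute constant.*

*Proof.* Let $a,b$ be the two summands of $\Lambda(\beta)$. Theorem 4.1 with the second term of $\kappa_d$ gives

$$\mathsf{SNR}_{\rm ind}\ge\max\{a^2/2,\ b^2/4\}\ge(a+b)^2/12.$$

With the first term of $\kappa_d$ it gives

$$\mathsf{SNR}_{\rm ind}\ge L\,G\Big(\frac{xd}{d+2}\Big)\ge(1+2/d)^{-4}L\,G(x).$$

Together with Theorem 4.3, these prove (a) and (b). The last display and Theorems 4.2 and 4.4 prove (c). $\square$

*Remark 1.* Scalar staircase noise with budget $\epsilon/(2L^2)$ per entry has variance $(8+o(1))L^4/\epsilon^2$ [14]. For fixed $\epsilon$ and $\eta$, the corresponding value of $\Psi$ is $(\frac14+o(1))\eta\epsilon^2/L^5$, one twelfth of the optimum. Part (b) also shows that the one-sided budget is asymptotically optimal for $x\le5/2$, and the even split for $x\ge3$.

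## V. Discussion and Future Work

For independent noise, the leading constant remains open when $L$ is bounded or $\epsilon$ is of order $L^2$ or more. It is known only to within 2% for $5/2<x<3$. For shared randomness, the constant in Theorem 4.4 is very large, and we do not know whether the condition in Theorem 4.2 is necessary when $P>N$.

The two schemes also carry costs that the model does not count. The independent scheme needs growing numerical precision to approach its limit, as in [3], [5]. The exact scheme needs a trusted source of dependent noise. That noise can be prepared before the inputs are known, but preparing it involves matrix products, as with Beaver triples. We have not optimized its magnitude.

## Appendix A: Proofs

### A. Achievability

#### Proof of Theorem 4.1

Fix $\lambda>1$ and $\epsilon_A,\epsilon_B>0$ with $\epsilon_A+\epsilon_B<\epsilon$. Let $X/\lambda$ and $Y/\lambda$ be the $L\times L$ noises of Lemma 2.1 for $\epsilon_A$ and $\epsilon_B$. Write $\sigma_A^2,\sigma_B^2$ for the entry variances of $X,Y$. Let $X_m,Y_m$, $1\le m<t$, have i.i.d. standard Laplace entries, and take all these matrices independent. For real $a,b$ and small $\delta>0$, put

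$$R_i=X+\delta^2\sum_{m=1}^{t-1}i^mX_m+\delta^3a\,i^tX,\qquad S_i=Y+\delta^2\sum_{m=1}^{t-1}i^mY_m+\delta^3b\,i^tY.$$

*Privacy.* Given $\mathcal T$, choose $c_0,\dots,c_{t-1}$ with $i^t=\sum_mc_mi^m$ for $i\in\mathcal T$, and let $\mu=1+\delta^3ac_0$. The coalition's shares of $A$ are functions of $A+\mu X$ and the matrices $X_m+\delta ac_mX$.

Shifting $A$ by $U$ has the same effect as shifting $X$ by $U/\mu$ and each $X_m$ by $-\delta ac_mU/\mu$. Once $|1/\mu|\le\lambda$, this has privacy cost $\epsilon_A+O(\delta)$. The same argument applies to $B$, so the scheme has $t$-node $\epsilon$-DP for small $\delta$.

*Accuracy.* Fix a real $W$. On any $t+1$ nodes of $\mathcal S$, solve the Vandermonde system

$$\sum_iw_i=W,\qquad\sum_iw_ii^m=0\quad(0<m<t),\qquad\sum_iw_ii^t=-\delta^{-3}.$$

The weights are $O(\delta^{-3})$. Products of two perturbation terms are $O(\delta^4)$ in root mean square and do not involve the inputs. Hence

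$$\widehat C_{\mathcal S}=W(A+X)(B+Y)-aX(B+Y)-b(A+X)Y+O(\delta).$$

The limiting error is $-m_0AB+m_1XB+m_2AY-m_3XY$, where

$$(m_0,m_1,m_2,m_3)=(1-W,\ W-a,\ W-b,\ a+b-W).$$

This can be any vector whose entries sum to one. The four error terms are orthogonal, so their total mean square is at most

$$m_0^2\eta^2+m_1^2\eta L\sigma_A^2+m_2^2\eta L\sigma_B^2+m_3^2L^3\sigma_A^2\sigma_B^2.$$

The minimum over $\sum_jm_j=1$ is $\eta^2/(1+\Psi(1/\sigma_A,1/\sigma_B))$. Let $\delta\to0$, then $\lambda\to1$, and then let $(\epsilon_A,\epsilon_B)$ tend to $(\epsilon,0)$ or to $(\epsilon/2,\epsilon/2)$. $\square$

#### Proof of Theorem 4.2

Let $r=P-N+1$. The hypothesis says that $t\le P-2r$. Privacy against larger coalitions is stronger, so assume $t=P-2r$.

*Step 1: Decoding.* Choose $h_1,\dots,h_P\in\mathbb R^r$ with the following property:

(H) For any $r$ disjoint nonempty subsets of $[P]$, the $r$ corresponding sums of the $h_i$ are linearly independent.

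A generic choice works, since (H) asks that finitely many nonzero polynomials not vanish. For $r=1$ one may take $h_i=1$. Our noise will satisfy

$$\sum_ih_i\otimes R_i=\sum_ih_i\otimes S_i=\sum_ih_i\otimes R_iS_i=0. \tag{A.1}$$

Given $\mathcal S$, apply (H) to $\mathcal S$ and the $r-1$ singletons outside it. This gives a vector $\lambda$ such that the weights $w_i=\lambda^\top h_i$ vanish outside $\mathcal S$ and sum to one. By (A.1), $\sum_iw_i(A+R_i)(B+S_i)=AB$.

*Step 2: A family of determinants.* Let $\mathcal V$ be the space of all $R$ with $\sum_ih_i\otimes R_i=0$. Any $P-r$ of the blocks $R_i$ are linear coordinates on $\mathcal V$. The other two conditions in (A.1) read

$$\sum_iM_iS_i=0,\qquad M_i=\begin{bmatrix}h_i\otimes I\\h_i\otimes R_i\end{bmatrix}\in\mathbb R^{2rL\times L}.$$

For $J\subseteq[P]$ with $|J|=2r$, let $D_J(R)=\det[M_i]_{i\in J}$. This polynomial is homogeneous of degree $rL$ and has two further properties.

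(D1) It depends only on $R_J$, and is unchanged when a common matrix is added to all $R_i$, $i\in J$. This follows from a block row operation.

(D2) For every $J_0\subseteq J$ with $|J_0|=r+1$, some $R\in\mathcal V$ supported on $J_0$ has $D_J(R)\ne0$.

To prove (D2), take a nontrivial relation $\sum_ic_ih_i=0$ supported on $J_0$. By (H), it is unique up to scale and $c_i\neq0$ for all $i\in J_0$. Put $R_i=c_iI$. If $D_J(R)=0$, there is a nonzero $v\in\mathbb R^J$ with

$$\sum_i v_ih_i=\sum_i c_iv_ih_i=0.$$

The second relation forces $v$ to be constant on $J_0$. The first then contradicts (H), applied to $J_0$ and the $r-1$ singletons of $J\setminus J_0$.

*Step 3: The noise distribution.* Put

$$\Delta(R)=\prod_{|J|=2r}D_J(R)^{2L+2},\qquad\psi(R,S)=\big(1-\|R\|_F^2-\|S\|_F^2\big)_+^2.$$

By (D2), $\Delta>0$ almost everywhere on $\mathcal V$. Fix $R$ with $\Delta(R)>0$, and let $\mathcal T$ be a set of $t$ nodes with complement $J$. The blocks $S_{\mathcal T}$ are coordinates on $\{S:\sum_i M_iS_i=0\}$. Give this space the measure

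$$m_R(dS)=|D_J(R)|^{-L}\,dS_{\mathcal T}.$$

This measure does not depend on $\mathcal T$. Indeed, the map $S\mapsto(S_{\mathcal T},\sum_i M_iS_i)$ has Jacobian $|D_J|^L$. So for continuous compactly supported $\chi$, the integral $\int\chi\,dm_R$ is the value at zero of the continuous density of the image of $\chi\,dS$ under $S\mapsto\sum_i M_iS_i$. That description does not involve $\mathcal T$.

The measure $\Delta(R)\psi(R,S)\,m_R(dS)\,dR$ is nonzero. It is finite because, in the coordinates $(R,S_{\mathcal T})$, its density is bounded and has bounded support. Normalize it to a probability measure $\nu$.

Draw $(R,S)$ from $\nu$ and multiply it by an independent scalar $\tau\ge1$ with density $5\tau^{-6}$. The result satisfies (A.1) and has finite fourth moments. We show that it has $t$-node $C$-DP for some finite $C$. Multiplying the noise by $C/\epsilon$ then proves the theorem.

*Step 4: A coalition's density under $\nu$.* Fix $\mathcal T$, with complement $J$. Use coordinates $(R_{\mathcal T},X)$ on $\mathcal V$, where $X$ consists of $r$ of the blocks indexed by $J$. The density of $z=(R_{\mathcal T},S_{\mathcal T})$ is a constant multiple of

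$$f(z)=\int\Big(|D_J|^{L+2}\psi\Big)\prod_{J'\ne J}D_{J'}^{2L+2}\;dX. \tag{A.2}$$

Here $\psi$ is evaluated at the point $(R,S)$ determined by $(z,X)$, and the integrand is zero where $D_J=0$. It vanishes unless $\|z\|_F,\|X\|_F\le1$.

Fix $U,V$ with $\|U\|_{\max},\|V\|_{\max}\le1$. Let $\partial$ be the derivative in $z$, with $X$ fixed, along the direction $v=(U,\dots,U,V,\dots,V)$. Constants hidden in $\lesssim$ and $\asymp$ may depend on $L,P,N$ and the $h_i$, but not on $z,X,U,V$. We claim that, for some $c\in(0,1)$,

$$|\partial f(z)|\lesssim f(cz)\qquad\text{for all }z. \tag{A.3}$$

First we check smoothness. Differentiating $\sum_i M_iS_i=0$ and using Cramer's rule gives $\|\nabla\psi\|\lesssim1/|D_J|$, because $\|R\|_F,\|S\|_F\le1$ on the support of $\psi$. Thus $|D_J|^{L+2}\psi$ is continuously differentiable, with zero gradient where $D_J=0$. It follows that $f$ is continuously differentiable with compact support.

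For a polynomial $F$ on $\mathcal V$, write

$$[F]_z=\max_{\|X\|_F\le1}|F(R_{\mathcal T},X)|.$$

On polynomials in $X$ of bounded degree, all norms are equivalent and differentiation is bounded. Also $[FF']_z\asymp[F]_z[F']_z$, by compactness and because a product of nonzero polynomials is nonzero.

For $\|z\|_F\le1$ and every $J'$, we have

$$[\partial D_{J'}]_z\lesssim[D_{J'}]_z. \tag{A.4}$$

There are two cases.

- Suppose $|J'\setminus\mathcal T|\le r$. Then $|\mathcal T\cup J'|\le P-r$, so some $R'\in\mathcal V$ of bounded norm equals $U$ on all of $\mathcal T\cup J'$. By (D1), $D_{J'}$ is constant along $R'$. Hence $\partial D_{J'}$ equals a derivative of $D_{J'}$ in $X$ along a bounded direction, which gives (A.4).
- Suppose $|J'\setminus\mathcal T|>r$. The part of $D_{J'}(R_{\mathcal T},X)$ of degree $rL$ in $X$ is $D_{J'}(0,X)$. This is a fixed polynomial, and it is nonzero by (D2) with $J_0\subseteq J'\setminus\mathcal T$. Hence $[D_{J'}]_z\gtrsim1$, while $[\partial D_{J'}]_z\lesssim1$.

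The second case includes $J'=J$, so $[D_J]_z\gtrsim1$. The product rule in (A.2) now gives

$$|\partial f(z)|\lesssim\prod_{J'\ne J}[D_{J'}]_z^{2L+2}\lesssim[\Delta]_z\qquad(\|z\|_F\le1).$$

For a lower bound on $f$, choose a closed ball $\mathcal B$ of values of $X$ on which, at $z=0$, we have $D_J\ne0$ and $\|R\|_F\le1/2$. At these points $S=0$. By continuity, there is $c\in(0,1)$ such that $|D_J|^{-L}\psi\gtrsim1$ for $\|z\|_F\le c$ and $X\in\mathcal B$. By equivalence of norms,

$$f(z)\gtrsim\int_{\mathcal B}\Delta\,dX\gtrsim[\Delta]_z\qquad(\|z\|_F\le c).$$

Homogeneity of $\Delta$ gives $[\Delta]_z\lesssim[\Delta]_{cz}$. These three bounds prove (A.3) for $\|z\|_F\le1$. For other $z$ its left side is zero.

*Step 5: The random scale.* Let $n=2tL^2$. After multiplication by $\tau$, the coalition's noise has density proportional to

$$g(z)=\int_1^\infty\tau^{-n-6}f(z/\tau)\,d\tau.$$

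By (A.3) and the substitution $u=\tau/c$,

$$|\partial g(z)|\lesssim\int_1^\infty\tau^{-n-6}f(cz/\tau)\,d\tau\lesssim\int_{1/c}^\infty u^{-n-6}f(z/u)\,du\le g(z).$$

There are finitely many coalitions, so $|\partial g|\le Cg$ with one constant $C$ for all $\mathcal T,U,V$. Grönwall's inequality gives $g(z-v)\le e^Cg(z)$ for all $z$, which is $t$-node $C$-DP. $\square$

### B. Converse

Fix a decoding set $\mathcal S$ and let $W=\sum_iw_{i,\mathcal S}$. If $W\ne0$, put $w_i=w_{i,\mathcal S}/W$ and

$$\bar R=\sum_iw_iR_i,\qquad\bar S=\sum_iw_iS_i,\qquad Q=\sum_iw_iR_iS_i,$$

$$\mathcal N=\frac\eta L\big(\mathbb E\|\bar R\|_F^2+\mathbb E\|\bar S\|_F^2\big)+\mathbb E\|Q\|_F^2.$$

**Lemma A.1.** *For any joint noise law, $\mathsf{LMSE}(\Gamma)\ge\eta^2$ if $W=0$, and $\mathsf{LMSE}(\Gamma)\ge\eta^2/(1+\eta^2/\mathcal N)$ otherwise.*

*Proof.* Take $A=\pm\sqrt\eta\,e_ke_k^\top$ and $B=\pm\sqrt\eta\,e_ke_k^\top$ with independent uniform signs. The error has four terms, proportional to both signs, to one sign, to the other, and to neither. They are orthogonal conditionally on the noise.

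The first term has mean square $\eta^2(W-1)^2$, which settles the case $W=0$. Otherwise, averaging over $k\in[L]$ gives $\mathsf{LMSE}(\Gamma)\ge\eta^2(W-1)^2+W^2\mathcal N$. Minimize the right side over $W$. $\square$

It therefore suffices to bound $\eta^2/\mathcal N$ from above, for weights that sum to one.

#### Proof of Theorem 4.3

*Step 1: Two coalitions.* Cover $\mathcal S$ by sets $\mathcal T_1,\mathcal T_2$ of size $t$. Let $\epsilon_A(\mathcal T)$ and $\epsilon_B(\mathcal T)$ be the least privacy parameters of the shares of $A$ and of $B$ held by $\mathcal T$. Since $R$ and $S$ are independent, Definition 3.1 applied to product events gives $\epsilon_A(\mathcal T)+\epsilon_B(\mathcal T)\le\epsilon$. Add this inequality for the two coalitions and, if necessary, exchange their names. We obtain

$$\epsilon_A(\mathcal T_1)+\epsilon_B(\mathcal T_2)\le\epsilon. \tag{A.5}$$

In the Hilbert space of square-integrable random variables, let $\mathcal D$ be the span of all entries of $R_i-R_j$ for $i,j\in\mathcal T_1$. For $i\in\mathcal T_1$, subtract from each entry of $R_i$ its projection onto $\mathcal D$. The resulting matrix $X$ does not depend on $i$, and its entries are orthogonal to those of $R_i-X$.

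The coalition can compute $A+X$, so $X$ is an $\epsilon_A(\mathcal T_1)$-noise. Construct an $\epsilon_B(\mathcal T_2)$-noise $Y$ from $S_{\mathcal T_2}$ in the same way.

*Step 2: One entry of the product.* Fix $p,q\in[L]$. Let $x_p,r_i,\bar r$ be row $p$ of $X,R_i,\bar R$, written as columns. Let $y_q,s_i,\bar s$ be column $q$ of $Y,S_i,\bar S$. An $\epsilon$-noise cannot be supported on a hyperplane, so we may define

$$K_p=(\mathbb E\,x_px_p^\top)^{-1/2},\qquad K'_q=(\mathbb E\,y_qy_q^\top)^{-1/2},\qquad\xi=K_px_p,\qquad\zeta=K_q'y_q.$$

Put $F_i=\mathbb E\,\xi r_i^\top$ and $F_i'=\mathbb E\,s_i\zeta^\top$. By orthogonality, $K_pF_i=I$ for $i\in\mathcal T_1$, and $F_i'K_q'=I$ for $i\in\mathcal T_2$. Hence

$$\sum_iw_i(K_pF_i-I)(F_i'K'_q-I)=0.$$

Expanding and using the independence of $R$ and $S$, we get

$$I=K_pF+F'K_q'-K_pHK_q', \tag{A.6}$$

where $F=\mathbb E\,\xi\bar r^\top$, $F'=\mathbb E\,\bar s\zeta^\top$ and $H=\mathbb E\,Q_{pq}\xi\zeta^\top$. Each of the families $(\xi_a)$, $(\zeta_b)$ and $(\xi_a\zeta_b)$ is orthonormal. Bessel's inequality gives

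$$\|F\|_F^2\le\mathbb E\|\bar r\|^2,\qquad\|F'\|_F^2\le\mathbb E\|\bar s\|^2,\qquad\|H\|_F^2\le\mathbb EQ_{pq}^2.$$

Let $(u_a,\kappa_a)$ and $(v_b,\kappa_b')$ be orthonormal eigensystems of $K_p$ and $K'_q$. By (A.6) and Cauchy–Schwarz,

$$\frac{\eta^2(u_a^\top v_b)^2}{L\,\Psi(\kappa_a,\kappa_b')}\le\eta(u_a^\top Fv_b)^2+\eta(u_a^\top F'v_b)^2+L^2(u_a^\top Hv_b)^2.$$

Sum over $a,b$ and average over $p,q$. This yields

$$\frac{\mathcal N}{\eta^2}\ge\mathbb E\frac1{\Psi(\kappa,\kappa')}. \tag{A.7}$$

In (A.7), $p$ and $q$ are uniform, and given them, $(\kappa,\kappa')=(\kappa_a,\kappa'_b)$ with probability $(u_a^\top v_b)^2/L$.

The matrix with entries $(u_a^\top v_b)^2$ is doubly stochastic. So $\kappa$ is a uniformly chosen eigenvalue of $K=\bigoplus_pK_p$, and $\kappa'$ is one of $K'=\bigoplus_qK_q'$. Lemma B.1 applies to $(X,K)$, with $X$ listed by rows, and to $(Y,K')$, with $Y$ listed by columns.

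*Step 3: The general bound.* Put $y=\log(1+\kappa/9)+\log(1+\kappa'/9)$. Lemma B.1(b) and (A.5) give $\mathbb Ey\le\beta$. Moreover,

$$\kappa+\kappa'\le9(e^y-1),\qquad\sqrt{\kappa\kappa'}\le9(e^{y/2}-1),$$

so $\Psi(\kappa,\kappa')\le81^2\Lambda(y)^2$.

With $w=e^{y/2}$, the function $\Lambda(y)$ is a positive multiple of $(w-1)(w+\alpha)$ for some $|\alpha|<1$. Therefore

$$4(\log\Lambda)''=-\frac w{(w-1)^2}+\frac{\alpha w}{(w+\alpha)^2}<0.$$

So $\Lambda^{-2}$ is convex, and it is decreasing. Jensen's inequality in (A.7) gives $\eta^2/\mathcal N\le81^2\Lambda(\beta)^2$.

*Step 4: The leading constant.* Now put $y=\sqrt\eta(\kappa+\kappa')/L$ and $j=\eta\kappa\kappa'/L^2\in[0,y^2/4]$. Then $\Psi=L(y^2-2j+j^2)$. This is convex in $j$, so $\Psi\le L\,G(y)$.

Let $m=\sqrt3\epsilon/d<1$ and $h=m^{1/3}$, so that $x=m\sqrt\eta/L$. Lemma B.1(a) and (A.5) give

$$\mathbb E\,h\log\Big(1+\frac{\kappa+\kappa'}h\Big)\le m\sqrt{1+h^2/3}.$$

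The inequality $s\le(1+s/2)\log(1+s)$, valid for $s\ge0$, implies

$$\min\{v,2m\}\le(1+m/h)\,h\log(1+v/h)\qquad(v\ge0).$$

Since $m/h=h^2$, it follows that

$$\mathbb E\min\{y,2x\}\le x(1+h^2)\sqrt{1+h^2/3}\le x(1+2h^2).$$

Take the affine function $\ell$ of Lemma B.2. It satisfies $1/G(y)\ge\ell(\min\{y,2x\})$, so (A.7) gives

$$\frac{L\mathcal N}{\eta^2}\ge\ell\big(x(1+2h^2)\big)\ge(1-8h^2)\ell(x)\ge\frac{1-12(\epsilon/L^2)^{2/3}}{\vartheta(x)G(x)}.\qquad\square$$

#### Proof of Theorem 4.4

Let $k=\lceil d/\epsilon\rceil$ and divide all the noise by $k$. The rescaled noise has $t$-node $(d+\epsilon)$-DP. We restore the scale at the end.

*Step 1: A quadratic relation.* The weights sum to one and $N\ge2$, so some $w_j\le1/2$. Put $\theta=w_j/(1-w_j)\in(-1,1]$. With sums over the $t$ nodes of $\mathcal S\setminus\{j\}$, define

$$X=\frac{\sum w_iR_i}{1-w_j},\qquad Y=\frac{\sum w_iS_i}{1-w_j},\qquad\Xi=\sum w_i(R_i-X)(S_i-Y).$$

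Direct expansion gives $\bar R-X=w_j(R_j-X)$, $\bar S-Y=w_j(S_j-Y)$ and

$$Q-\bar R\bar S=\Xi+w_j(1-w_j)(R_j-X)(S_j-Y).$$

Multiplying the last identity by $\theta$ and rearranging,

$$XY-\bar RY-X\bar S+(1+\theta)\bar R\bar S-\theta Q=-\theta\,\Xi. \tag{A.8}$$

The coalition can compute $(A+X,B+Y,\Xi)$. Apply DP to a shift of $A$, and average over shifts in $[-1,1]^{L\times L}$. This cube has volume at least one and lies in the Frobenius ball of radius $L$. Hence, for every Borel set $\mathcal E$,

$$\mathbb P\big((X,Y,\Xi)\in\mathcal E\big)\le e^{d+\epsilon}\sup_{\mathbf x_0,\mathbf y,\boldsymbol\xi}\operatorname{vol}\{\mathbf x:\|\mathbf x-\mathbf x_0\|_F\le L,\ (\mathbf x,\mathbf y,\boldsymbol\xi)\in\mathcal E\}. \tag{A.9}$$

The same holds with the roles of $\mathbf x$ and $\mathbf y$ exchanged.

*Step 2: Approximate solutions are unlikely.* Put $\tau=e^{-16(20+\epsilon/d)}$ and $\delta=\tau^2/48$. Let $\mathcal G$ be the closed set of triples $(\mathbf x,\mathbf y,\boldsymbol\xi)$ such that

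$$\mathbf x\mathbf y-\rho\mathbf y-\mathbf x\sigma+(1+\theta)\rho\sigma-\theta q=-\theta\boldsymbol\xi$$

for some matrices with $\|\rho\|_F,\|\sigma\|_F\le\delta L$ and $\|q\|_F\le\delta L^{3/2}$. We show that $(X,Y,\Xi)$ lies in $\mathcal G$ with probability at most $1/2$.

Let $n=\lceil L/2\rceil$, and let $s(\cdot)$ denote the $n$-th largest singular value. At least $L-n+1\ge n$ singular values are at most $s(\cdot)$. The set $\mathcal G$ is covered by

$$\mathcal E_0=\{s(\mathbf x)<\tau\sqrt L\},\qquad\mathcal E_1=\mathcal G\cap\big\{s(\mathbf y)\ge\max\{s(\mathbf x),\tau\sqrt L\}\big\},$$

and the set $\mathcal E_2$ defined like $\mathcal E_1$ with $s(\mathbf x)$ and $s(\mathbf y)$ exchanged. For $\mathcal E_0$, Lemma B.3 bounds the volume in (A.9) by $e^{4\pi d}\tau^{d/4}$.

For $\mathcal E_1$, fix $\mathbf x_0,\mathbf y,\boldsymbol\xi$, and suppose the set in (A.9) contains a point $\mathbf x$. By the singular value decomposition, there are $L\times n$ matrices $E,F,H$, the first two with orthonormal columns, such that

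$$\|E^\top\mathbf x\|_2\le s(\mathbf x),\qquad\mathbf yH=F,\qquad\|H\|_2=1/s(\mathbf y).$$

Let $\mathbf x'$ be any point of the same set. Subtracting the defining equations for $\mathbf x'$ and $\mathbf x$ gives

$$(\mathbf x'-\mathbf x)\mathbf y=(\rho'-\rho)\mathbf y+\mathbf x(\sigma'-\sigma)+\Omega,$$

$$\Omega=(\mathbf x'-\mathbf x)\sigma'-(1+\theta)(\rho'\sigma'-\rho\sigma)+\theta(q'-q).$$

The bounds $\|MM'\|_*\le\|M\|_F\|M'\|_F$ and $\|M\|_*\le\sqrt L\|M\|_F$ give $\|\Omega\|_*\le8\delta L^2$. Multiply by $E^\top$ on the left and by $H$ on the right. Then

$$\|E^\top(\mathbf x'-\mathbf x)F\|_*\le2\delta L^{3/2}+2\delta L^{3/2}+\frac{8\delta L^{3/2}}\tau\le\frac{\tau L^{3/2}}4.$$

So this $n\times n$ matrix has at least $n-L/4\ge L/4$ singular values below $\tau\sqrt L$.

Up to an isometry, $\mathbf x'\mapsto E^\top(\mathbf x'-\mathbf x)F$ is an orthogonal projection. Lemma B.3 bounds the volume of the image of our set by $e^{4\pi d}\tau^{d/16}$, and that of each fiber by $e^{\pi d}$. The set therefore has volume at most $e^{5\pi d}\tau^{d/16}$. Transposing the equation gives the same bound for $\mathcal E_2$.

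By (A.9), each of the three events has probability at most

$$e^{d+\epsilon+5\pi d}\tau^{d/16}=e^{(5\pi-19)d}<1/6.$$

*Step 3: Conclusion.* By (A.8), with probability at least $1/2$ one of $\bar R,\bar S,Q$ exceeds its bound in the definition of $\mathcal G$. In the original scale, this gives

$$\mathcal N\ge\frac{\delta^2}2\min\{\eta k^2L,\ k^4L^3\}\ge\frac{\delta^2}2\min\Big\{\frac{\eta L^5}{\epsilon^2},\ \frac{L^{11}}{\epsilon^4}\Big\}.$$

Lemma A.1 proves the theorem with $C=2\cdot48^2e^{1280}$. $\square$

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Let $X$ be an $\epsilon$-noise in $\mathbb R^d$. Let $K$ be symmetric positive definite, with $\mathbb E(KX)_k^2\le1$ for all $k$. Then:*

*(a) For every $h>0$, $\ h\log\det(I+K/h)\le\epsilon\sqrt{3+h^2}$.*

*(b) $\ \frac1d\log\det(I+K/9)\le\frac\epsilon{d+2}$.*

*Proof.* Add a small independent Gaussian to $X$, shrink $K$ slightly, and pass to the limit at the end. We may thus assume that $X$ has a continuous density $p$, so that $p(z)\le e^\epsilon p(z+u)$ for all $z$ and all $\|u\|_{\max}\le1$.

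Let $\phi_k:\mathbb R\to[-1,1]$ be nondecreasing and Lipschitz, and define $T(z)_k=z_k+\phi_k((Kz)_k)$. The map $T$ is injective, because

$$\langle K(z-z'),T(z)-T(z')\rangle\ge\langle K(z-z'),z-z'\rangle.$$

Its derivative is $I+DK$, where $D=\operatorname{diag}(\phi_k'((Kz)_k))$. For any measurable $\chi\ge0$, a change of variables and the bound $p(z)\le e^\epsilon p(T(z))$ give

$$\mathbb E\big[\chi(T(X))\det(I+DK)\big]\le e^\epsilon\,\mathbb E\chi(X). \tag{B.1}$$

Write $Z=KX$.

(a) A density on $\mathbb R$ bounded by $M$ has second moment at least $1/(12M^2)$. Apply this to the sum of $Z_k$ and an independent uniform variable on $[-h,h]$. The density of this sum at $a$ is $\mathbb P(|Z_k-a|\le h)/(2h)$, which attains its maximum, and its second moment is at most $1+h^2/3$. So some $a_k$ satisfies

$$\mathbb P(|Z_k-a_k|\le h)\ge\frac h{\sqrt{3+h^2}}.$$

Let $\phi_k(s)$ be $(s-a_k)/h$ clipped to $[-1,1]$. Then $\det(I+DK)$ is the principal minor of $B=I+K/h$ on the random set $J=\{k:|Z_k-a_k|\le h\}$.

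For a unit vector $v$, concavity of the logarithm gives $\log(v^\top Bv)\ge v^\top(\log B)v$. Summing over an orthonormal eigenbasis of the submatrix $B_J$,

$$\log\det B_J\ge\sum_{k\in J}(\log B)_{kk}.$$

The diagonal entries of $\log B$ are nonnegative. So (B.1) with $\chi=1$ and Jensen's inequality give

$$\epsilon\ge\mathbb E\log\det B_J\ge\frac h{\sqrt{3+h^2}}\operatorname{tr}\log B.$$

(b) Let $\phi$ be the odd function with $\phi'(s)=\sqrt{2/\pi}\,e^{-s^2/2}$, and let $c=\sqrt{2/(\pi e)}>0.48$. By Jensen's inequality, $\mathbb E\prod_{k\in J}\phi'(Z_k)\ge c^{|J|}$ for every fixed set $J$. Expanding in principal minors, which are positive, gives

$$\mathbb E\det\big(I+\lambda\operatorname{diag}(\phi'(Z_k))K\big)\ge\det(I+\lambda cK)\qquad(\lambda>0). \tag{B.2}$$

Let $\kappa=\|K\|_2$. Since $(1+\kappa/9)^d\ge\det(I+K/9)$, it suffices to prove

$$(1+\kappa/9)^2\det(I+K/9)\le e^\epsilon. \tag{B.3}$$

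Suppose $\kappa\le3$. Taking $\phi_k=\phi$ and $\chi=1$ in (B.1), and using (B.2), gives $\det(I+cK)\le e^\epsilon$. Also $(1+\kappa/9)^3\le1+c\kappa$, by convexity and a check at $\kappa=0$ and $\kappa=3$. This proves (B.3).

Suppose $\kappa>3$. Some row $j$ of $K$ has $\ell_1$ norm at least $\kappa$. Let $\chi(z)=(Kz)_j^2$, and consider the two choices $\phi_k=(\phi\pm\operatorname{sgn}K_{jk})/2$, with the same choice of $\pm$ for all $k$.

The two maps $T$ have the same derivative, and their values of $(KT(z))_j$ differ by at least $\kappa$. So the two values of $\chi(T(z))$ average to at least $\kappa^2/4$. Averaging (B.1) and using (B.2),

$$\frac{\kappa^2}4\det(I+cK/2)\le e^\epsilon.$$

Since $\kappa/2\ge1+\kappa/9$ and $c/2\ge1/9$, (B.3) follows. $\square$

**Lemma B.2.** *For every $x>0$ there is a decreasing affine function $\ell$ such that $\ell\le1/G$ on $(0,\infty)$ and*

$$\ell(2x)\le0,\qquad x|\ell'|\le4\ell(x),\qquad\ell(x)\ge\frac1{\vartheta(x)G(x)}.$$

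*Proof.* We have $1/G=\min\{f_1,f_2\}$, where $f_1(y)=y^{-2}$ and $f_2(y)=2/y^2-2/(8+y^2)$. Both functions are convex, and they cross at $y=\sqrt8$.

For $x\le5/2$, take the tangent $\ell(y)=(3-2y/x)/x^2$ to $f_1$. Then $y^2\ell(y)\le1$ and $y^4\ell(y)\le\frac35(\frac65)^4x^2<8$. Hence $\ell\le f_2$ as well.

For $x\ge3$, take the tangent to $f_2$:

$$\ell(y)=f_2(x)\Big(1+\mu-\frac{\mu y}x\Big),\qquad\mu=\frac{16+4x^2}{8+x^2}\in\Big[\frac{52}{17},4\Big).$$

The maximum of $y^2\ell(y)$ over $y>0$ is $4(4-\mu)(1+\mu)^3/(27\mu^2)$. This expression decreases on $[3,4)$ and equals $48668/48841<1$ at $\mu=52/17$. Hence $\ell\le f_1$ as well. In both cases the three displayed conditions follow directly from the formula for $\ell$.

For $5/2<x<3$, use the tangent to $f_2$ at $3$. It vanishes before $y=4$, and $x|\ell'|\le4\ell(3)\le4\ell(x)$. Also $\ell(5/2)>0.1578$ and $\ell(\sqrt8)>0.1228$. Thus $1/G\le1.02\,\ell$ at $5/2$, $\sqrt8$ and $3$. Convexity extends this inequality to the two intervals between these points. $\square$

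**Lemma B.3.** *A Euclidean ball of radius $\varrho$, in any dimension, has volume at most $e^{\pi\varrho^2}$. Moreover, let $1\le r\le m\le L$ and $0<\tau<1$. Within any Frobenius ball of radius $L$, the $m\times m$ matrices with at least $r$ singular values below $\tau\sqrt L$ form a set $\mathcal B$ of volume at most $e^{4\pi L^2}\tau^{r^2}$.*

*Proof.* The first claim follows from $\int e^{-\pi\|z\|^2}dz=1$.

For the second, let $\Pi$ be the Euclidean projection onto the convex set $\{M:\|M\|_2\le\sqrt L\}$. It clips singular values at $\sqrt L$. The map

$$\Phi=\tau\,\mathrm{id}+(1-\tau)(\mathrm{id}-\Pi)$$

is 1-Lipschitz, because $\mathrm{id}-\Pi$ is. It keeps singular vectors and sends each singular value $s$ to $s-(1-\tau)\min\{s,\sqrt L\}$. Hence it is onto, and it moves each matrix by at most $L$.

It follows that $\Phi^{-1}(\mathcal B)$ lies in a ball of radius $2L$, and that each $M\in\Phi^{-1}(\mathcal B)$ has $r$ singular values below $\sqrt L$. Let $u_a,v_b$ be the corresponding left and right singular vectors. For every small $E$ in the $r^2$-dimensional span of the matrices $u_av_b^\top$, we have $\Phi(M+E)=\Phi(M)+\tau E$.

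By Hadamard's inequality, the Jacobian of $\Phi$ is at most $\tau^{r^2}$ almost everywhere on $\Phi^{-1}(\mathcal B)$. The area formula gives

$$\operatorname{vol}\mathcal B\le\tau^{r^2}\operatorname{vol}\Phi^{-1}(\mathcal B)\le\tau^{r^2}e^{4\pi L^2}.\qquad\square$$
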